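# Adaptive Regret for Bandits When the Second Query Can Lie

Claude

*Autonomous unpublished manuscript*

## Abstract

Strongly adaptive regret is impossible in multi-armed bandits, but Lu et al. (2024) showed that one extra query per round makes it possible. That query concerns an arm that was not played, so its answer may well come from a simulator or a proxy. We ask what survives if the answers can be false. Suppose a learner with $n$ arms and horizon $T$ must keep its regret below $R\ge\sqrt{nT}$ whatever it is told. Consider an interval of length $L$ that ends a run of $D$ truthful rounds, in a game with $C$ lies. Up to logarithmic factors, we show that the optimal regret on this interval is

$$\Psi(L,C,D)=\min\left\{L,\ \sqrt{nL}+\min\left(\sqrt{\frac{LC}{R}},\ \frac{LT}{DR}\right)\right\}.$$

A single algorithm attains this bound for all $L,C,D$, with high probability and against adaptive adversaries. For $R=\sqrt{nT}$, strong adaptivity on truthful intervals survives $n^{3/2}\sqrt T$ lies, and it returns after $T/n^2$ truthful rounds however many lies came before. If the answers are deterministic and fixed before the learner moves, querying the played arm itself cuts this recovery time to $\sqrt{T/n}$, which is again optimal.

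## 1 Introduction

A learner in a changing environment should do well on every interval of time. Hazan and Seshadhri (2009) formalized this as *adaptive regret*. Daniely et al. (2015) asked for a bound that scales with the length of the interval, and proved that such *strongly adaptive* bounds are impossible under bandit feedback. The learner cannot afford to keep checking arms that have been bad.

Lu et al. (2024) removed this obstacle by letting the learner query one more arm per round at no loss. Their algorithm StABL has regret $\widetilde O(\sqrt{n|I|})$ on each interval $I$. It learns *only* from the extra query and discards the loss it actually suffers.

In applications, however, the discarded number is the reliable one. The loss of a deployed hyperparameter setting is measured, while the loss of an alternative is often estimated from a cheaper model. If these estimates are wrong, StABL can suffer linear regret without noticing. Ignoring them restores $\widetilde O(\sqrt{nT})$ regret but gives up strong adaptivity. We therefore ask:

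*How adaptive can a learner be while its second query is truthful, if it must remain safe when that query lies?*

We answer this up to logarithmic factors. The obstruction is an oracle that cries wolf. Each false report of a better arm costs real plays to refute, so a safe learner must eventually ignore some reports, including true ones.

### 1.1 Our Results

We give an algorithm with regret $\widetilde O(R)$ on every interval, whatever the oracle says, and regret $\widetilde O(\Psi)$ on every truthful interval (Theorem 2). It is not told how many lies there are or when they occur. The matching lower bound (Theorem 3) needs only oblivious losses, and it applies even if safety is required only on the full horizon.

At the optimal safety level $R=\sqrt{nT}$, the formula gives three thresholds, each tight up to logarithmic factors.

- **Tolerance.** Regret $\sqrt{nL}$ on all truthful intervals survives $nR=n^{3/2}\sqrt T$ lies, which is $n$ times the regret budget. With $C$ lies, an interval of length $C/R$ can be forced to have linear regret.
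- **Immunity.** The same guarantee survives an unlimited number of lies exactly when $T\lesssim n^3$.
- **Recovery.** For larger $T$, a truthful run of length $T/n^2$ is necessary and sufficient to restore the guarantee after an arbitrary past.

We also consider a *committed* oracle, which fixes an answer for every arm before the learner moves. Querying the played arm is useless in the model of Lu et al., but here it exposes lies directly and improves the optimal rate (Theorem 4).

**Table 1.** Regret bounds, omitting logarithmic factors.

| Algorithm | Arbitrary answers | Truthful interval of length $L$ |
|---|---|---|
| EXP3.S, one query (Auer et al., 2002) | $\sqrt{nT}$ | $\sqrt{nT}$ |
| StABL (Lu et al., 2024) | $T$ | $\sqrt{nL}$, proved for $C=0$ |
| **Theorem 2** | $R$ | $\sqrt{nL}+\min\{\sqrt{LC/R},\,LT/(DR)\}$ |
| **Theorem 4**, committed oracle | $R$ | $\sqrt{nL}+C/R$, and $\sqrt{nL}$ after $T/R$ truthful rounds |

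### 1.2 Related Work

**Extra observations.** Avner et al. (2012) and Seldin et al. (2014) studied free observations of unplayed arms. Braverman et al. (2026) obtained the two-query interval guarantee with polylogarithmic memory. All of these works trust the extra observations. With one query, Zhang (2026) obtained near-optimal switching regret against oblivious losses, which does not control each interval separately.

**Corruptions and hints.** Lykouris et al. (2018) and Amir et al. (2020) study corrupted stochastic losses, with regret that grows with the corruption. Rakhlin and Sridharan (2013) and Wei et al. (2020) use imperfect loss predictions to improve static regret. To our knowledge, interval regret with untrusted observations has not been studied.

**Combining learners.** Protecting one learner while competing with another goes back to Even-Dar et al. (2008) and Sani et al. (2014), and to Lattimore (2015) for bandits. We compensate a learner that is starved of feedback as in Agarwal et al. (2017) and Foster et al. (2020). Diluting corruption by subsampling is an idea of Lykouris et al. (2018). Our lower bounds hide a change in a rarely explored block, as do those of Daniely et al. (2015) and Qian and Wei (2026).

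## 2 Settings and Preliminaries

### 2.1 The Query Model

Let $2\le n\le T$. In round $t$, an adversary who knows the past secretly chooses losses $\ell_t\in[0,1]^n$ and a corruption level $c_t\in[0,1]$. The learner plays an arm $x_t$ and simultaneously queries an arm $y_t$. It suffers and observes $\ell_t(x_t)$.

The learner also receives an answer $v_t\in[0,1]$ from an oracle. Conditionally on everything so far, including the learner's choices in round $t$, the mean of $v_t$ is within $c_t$ of $\ell_t(y_t)$. Thus $c_t=1$ permits an arbitrary lie, which may depend on the arm played. The model of Lu et al. is the case $v_t=\ell_t(y_t)$.

For an interval $I\subseteq[T]$, write

$$\mathrm{Reg}(I)=\max_i\sum_{t\in I}\big(\ell_t(x_t)-\ell_t(i)\big),\qquad C_I=\sum_{t\in I}c_t,\qquad C=C_{[T]}.$$

A round or an interval is *truthful* if its corruption is zero. Let $a_t$ be the number of consecutive truthful rounds ending at $t$. We write $\mathbb E_t$ for expectation given the past and the adversary's choices at the start of round $t$.

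Fix $\delta\in(0,1/2]$ and put $m=\lceil K\ln(T/\delta)\rceil$, where $K$ is a sufficiently large absolute constant.

### 2.2 Multiplicative Accounts

We use the Prod update (Cesa-Bianchi et al., 2007), with small deposits in the style of fixed share (Herbster and Warmuth, 1998). An *account* with rate $\lambda$ receives payoffs $g_t$ satisfying $\lambda g_t\ge-1/2$. Its wealth is

$$W_1=e^{-m},\qquad W_{t+1}=W_t(1+\lambda g_t)+e^{-m}.$$

**Lemma 1.** *Fix an interval $I$ and $\lambda>0$. Each of the following holds with probability at least $1-e^{-m}$.*

*(i) For an adapted sequence with $X_t\le1/\lambda$,*
$$\sum_I X_t\le\sum_I\big(\mathbb E_tX_t+\lambda\,\mathbb E_tX_t^2\big)+m/\lambda.$$

*(ii) If an account with rate $\lambda$ has wealth at most $1$ after $I$, then*
$$\sum_I\mathbb E_tg_t\le2\lambda\sum_I\mathbb E_tg_t^2+2m/\lambda.$$

*Proof.* For (i), $e^u\le1+u+u^2$ when $u\le1$. Hence $\exp\sum_I(\lambda X_t-\lambda\mathbb E_tX_t-\lambda^2\mathbb E_tX_t^2)$ has mean at most $1$, and Markov's inequality applies.

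For (ii), $1/(1+u)\le1-u+2u^2$ when $u\ge-1/2$. Hence
$$\prod_{t\in I}\frac{\exp(\lambda\mathbb E_tg_t-2\lambda^2\mathbb E_tg_t^2)}{1+\lambda g_t}$$
has mean at most $1$. Apply Markov's inequality, and note that the wealth after $I$ is at least $e^{-m}\prod_I(1+\lambda g_t)$. ∎

## 3 Adaptive Regret with an Untrusted Query

Our algorithm mixes two base learners. The *scout* $p_t$ learns from the oracle and is strongly adaptive. The *fallback* $q_t$ learns from played losses, using implicit exploration (Neu, 2015). Given $R\ge\sqrt{nT}$, set

$$\eta=\sqrt{n/T},\qquad \nu=1/\sqrt{nT},\qquad \beta=1/(40m^2R),$$

and let $\Lambda$ be the set of powers of two in $[1/(64T),1/32]$.

---

**Algorithm 1: Strongly adaptive learning with an untrusted query**

Set the *floor* $\gamma_1=1/2$ and open the following accounts:

- a *house* account with rate $\beta$, whose wealth is denoted $V_t$;
- a *cash* account for each rate $\lambda\in\Lambda$;
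- a *credit* account for each rate $\lambda\in\Lambda$ with $\lambda\ge\eta$. This account divides time into *periods* of $\lceil T/(R\lambda)\rceil$ rounds.

In round $t$:

1. Put $\omega_t=\min\{1,V_t\}$ and obtain $p_t,q_t$ from Algorithm 2.
2. A cash account is *active* if $\lambda\le\gamma_t/16$. A credit account is active unless suspended. Each active account has *stake* $s_t=h_t\lambda W_t/(\beta V_t)$, and each inactive one has stake $0$. Here $h_t$ is the largest number in $(0,1]$ for which the total stake $S_t$ is at most $1/\eta$. Put
$$w_t=\frac{\gamma_t+S_t}{1+S_t}.$$
3. Draw three independent candidate arms, from $p_t$, $q_t$ and the uniform distribution. Play the first with probability $w_t$, and otherwise the second. Independently, query one of the three uniformly at random.
4. Let $\xi_t=-(1-w_t)/w_t$ if the first candidate was played, and $\xi_t=1$ otherwise. Compute
$$\hat z_t=\xi_t\ell_t(x_t),\qquad \hat r_t=\frac{\hat z_t}{1-w_t},$$
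$$\tilde\ell_t(i)=\frac{3v_t\mathbf 1\{y_t=i\}}{p_t(i)+q_t(i)+1/n},\qquad \tilde z_t=(1-w_t)\langle q_t-p_t,\tilde\ell_t\rangle.$$
5. Give payoff $h_t(\hat z_t-7\eta)$ to active cash accounts, $h_t(\tilde z_t-7\eta-20\lambda)$ to active credit accounts, and $0$ to inactive accounts. The house receives $6\eta S_t-\gamma_t\hat r_t-S_t\hat z_t$.
6. Each credit account records a *debt* of $\omega_ts_t(\tilde z_t-\hat z_t-20\lambda)$. If its total debt in the current period exceeds $m/\lambda$, suspend it for the rest of that period.
7. The floor records a debt of $\omega_t(-\gamma_t\hat r_t-\eta S_t)$. If its total debt since it took its current value exceeds $12mR$, set $\gamma_{t+1}=\gamma_t/2$. Otherwise keep it.

---

**Algorithm 2: Sub-routine: the two base learners**

*Scout.* Open an account for each $j\in\{0,\dots,n\}$ and each $\lambda\in\Lambda$ with $\lambda\le1/(16n)$. Let $\pi_t^0=q_t$ and $\alpha_t^0=\omega_t$. For $j\ge1$, let $\pi_t^j$ be the point mass on arm $j$ and let $\alpha_t^j=1$. Output
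$$p_t\ \propto\ \sum_{j,\lambda}\alpha_t^j\,\lambda W_t^{j,\lambda}\,\pi_t^j.$$
After the round, account $(j,\lambda)$ receives $\alpha_t^j\langle p_t-\pi_t^j,\tilde\ell_t\rangle$.

*Fallback.* Let $q_1$ be uniform, and let $P_t=w_tp_t+(1-w_t)q_t$ be the law of $x_t$. After the round, set
$$\hat\ell_t(i)=\frac{\ell_t(i)\mathbf 1\{x_t=i\}}{P_t(i)+\nu},\qquad q_{t+1}(i)=\Big(1-\frac1T\Big)\frac{q_t(i)e^{-\nu\hat\ell_t(i)}}{\langle q_t,e^{-\nu\hat\ell_t}\rangle}+\frac1{nT}.$$

---

**Theorem 2 (Upper bound).** *With probability at least $1-\delta$, Algorithm 1 satisfies the following on all intervals $I$ simultaneously, where $L=|I|$.*

*(a) $\mathrm{Reg}(I)=O(m^3R)$.*

*(b) $\mathrm{Reg}(I)=O\big(\sqrt{nmL}+C_I+\sqrt{LC/R}\big)$.*

*(c) If $I$ is truthful, then $\mathrm{Reg}(I)=O\big(\sqrt{nmL}+\frac TR\sum_{t\in I}\frac1{a_t}\big)$.*

If $I$ consists of the last $L$ of $D$ consecutive truthful rounds, then $\sum_I1/a_t\le(L/D)(1+\ln D)$. Parts (b) and (c) therefore give regret $\widetilde O(\Psi(L,C,D))$.

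The main idea is to let the oracle do the search among the $n$ arms, and to verify only one claim with real plays: that the scout beats the fallback. This is why the price of lies does not involve $n$.

Cash accounts raise the scout's weight only on real evidence. The floor supplies this evidence, and it exposes the learner to only a $\gamma_t$ fraction of the corruption. Credit accounts act on the oracle's word, under a credit limit that is renewed every period. Their fee $20\lambda$ absorbs sampling noise, so a truthful oracle does not exhaust the limit.

### 3.1 Proof Sketch

The full proof is in Appendix A and has three steps.

**Step 1:** The scout has regret $O(\sqrt{nmL}+C_I)$. The fallback loses feedback when the stakes are high, which adds $O(\eta\sum S_t)$ to its regret. The fee $7\eta$ pays for this term.

**Step 2:** Apart from deposits, the accounts of Algorithm 1 gain total wealth only through debts. The debts sum to $O(m^2R)$, so the total wealth stays below $1$.

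**Step 3:** Lemma 1(ii) now applies to every account. The house gives (a), a cash account gives (b), and the credit accounts give (c).

## 4 A Matching Lower Bound

In a *fixed instance*, the losses and the levels $c_t\in\{0,1\}$ are chosen in advance. The answer is a fixed function of $(t,x_t,y_t)$, and it is exact on truthful rounds. A *lie* is a round with $c_t=1$.

**Theorem 3 (Lower bound).** *Let $R\ge\sqrt T$, and suppose a learner has $\mathbb E\,\mathrm{Reg}([T])\le R$ on every fixed instance. Let $1\le L\le D\le T$ be integers and let $C\ge0$. There is a fixed instance with at most $C$ lies, and an interval $I$ consisting of the last $L$ of $D$ consecutive truthful rounds, such that*
$$\mathbb E\,\mathrm{Reg}(I)=\Omega\big(\Psi(L,C,D)\big).$$

The oracle repeatedly claims, for $L$ rounds at a time, that an arm which is worse by $\Delta$ is better by $\Delta$. It tells the truth whenever that arm is played, so refuting a claim takes about $1/\Delta^2$ plays and costs $1/\Delta$. The learner can thus check only about $\Delta R$ claims.

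Making that many claims, $D$ rounds apart, takes $\Delta^2RL$ lies and $\Delta RD$ rounds. Bounding these by $C$ and $T$ gives the two terms of the inner minimum in $\Psi$. The proof is in Appendix B.

## 5 Adaptive Regret with a Committed Oracle

An oracle is *committed* if the adversary chooses, together with $\ell_t$, a vector $f_t\in[0,1]^n$ with $\|f_t-\ell_t\|_\infty\le c_t$, and answers $v_t=f_t(y_t)$. A deterministic simulator is an example.

Let $Q_t$ indicate that the queried candidate in line 3 is the played one. Using the oracle as a control variate, as is usual with loss predictions, define

$$\check z_t=\tilde z_t+3Q_t\,\xi_t\big(\ell_t(x_t)-v_t\big).$$

We make two changes to Algorithm 1.

1. In line 5, replace $\hat z_t$ by $\check z_t$, and replace $\tilde z_t$ by $\max\{\check z_t,-6\}$. The estimate $\hat r_t$ is unchanged.
2. All periods have length $\lceil T/R\rceil$. In place of line 6, suspend all credit accounts for the rest of the period after any round with $Q_t=1$ and $v_t\ne\ell_t(x_t)$.

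**Theorem 4 (Committed oracles).**

*(i) Against a committed oracle, the following holds with probability at least $1-\delta$. On every interval $I$, with $L=|I|$, the modified algorithm has regret*
$$O\big(\min\{m^3R,\ \sqrt{nmL}+C_I+C/R\}\big).$$
*On every truthful interval whose first round has $a_t\ge T/R$, its regret is $O(\sqrt{nmL})$.*

*(ii) Restrict both the hypothesis and the conclusion of Theorem 3 to committed oracles. If $D\le T/(9R)$, the theorem holds with the bound $\Omega(\min\{L,\sqrt{nL}+C/R\})$.*

The proof is in Appendix C.

## 6 Conclusions

The second query need not be trusted in order to be useful. One algorithm keeps the $\widetilde O(\sqrt{nT})$ guarantee of a bandit learner under arbitrary answers, and on truthful intervals it is as adaptive as any such learner can be, up to logarithms. Three questions remain.

**Logarithmic factors:** Theorem 2 loses a factor $m^3$ in the safety level. We do not know how much of it is needed.

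**Intervals containing lies:** Parts (a) and (b) of Theorem 2 cover these intervals, but our matching lower bounds concern truthful ones.

**Convex losses:** An extension to bandit convex optimization needs a fallback that tolerates adaptively thinned feedback, as in inequality (6) below.

## A Proof of Theorem 2

We apply each probabilistic inequality below to every interval, arm and rate. This gives $O(n|\Lambda|T^2)$ events, each failing with probability at most $e^{-m}$. For large $K$ they all hold with probability at least $1-\delta$, and we assume so throughout. In particular, they hold on intervals with random endpoints.

For large $K$ we also have $|\Lambda|\le m$, $\ln(nT)+2\le m$ and $\beta\le\eta/400$. Moreover, the initial wealths and deposits of all accounts sum to at most $1/2$.

Put $\sigma_t=1+S_t\le2/\eta$, $r_t=\langle q_t-p_t,\ell_t\rangle$ and $z_t=(1-w_t)r_t$. Then

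$$\langle P_t,\ell_t\rangle=\langle p_t,\ell_t\rangle+z_t=\langle q_t,\ell_t\rangle-w_tr_t.\tag{1}$$

The definition of $w_t$ gives $w_t=\gamma_t+S_t(1-w_t)$ and $1/(2\sigma_t)\le1-w_t\le1/\sigma_t$. The estimate built from the played loss satisfies

$$\mathbb E_t\hat z_t=z_t,\qquad -\frac1{\gamma_t+S_t}\le\hat z_t\le1,\qquad \mathbb E_t\hat z_t^2\le\mathbb E_t\xi_t^2=\frac{1-w_t}{w_t}\le\frac1{\gamma_t+S_t}.\tag{2}$$

The query has law $(p_t+q_t+1/n)/3$. Hence $\mathbb E_t\tilde\ell_t(i)$ lies in $[0,1]$ and is within $c_t$ of $\ell_t(i)$. Also $\tilde\ell_t(i)\in[0,3n]$, while $\langle p_t,\tilde\ell_t\rangle$ and $\langle q_t,\tilde\ell_t\rangle$ lie in $[0,3]$. Thus $|\tilde z_t|\le3/\sigma_t$, and $\mathbb E_t\tilde z_t=z_t$ on truthful rounds.

If $h_t<1$, then $S_t=1/\eta$ and $|z_t|\le\eta$. In every round, therefore,

$$h_tz_t\ge z_t-\eta.\tag{3}$$

The house payoff equals $g_t^{\rm H}=6\eta S_t-w_t\hat r_t$. By (2), both $w_t\hat r_t$ and $\mathbb E_t(w_t\hat r_t)^2$ are at most $2\sigma_t$. With room to spare,

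$$\mathbb E_tg_t^{\rm H}=6\eta S_t-w_tr_t,\qquad g_t^{\rm H}\ge-14/\eta,\qquad \mathbb E_t(g_t^{\rm H})^2\le200\sigma_t.\tag{4}$$

Scout, cash and credit payoffs are at least $-3n$, $-1/\gamma_t-7$ and $-11$, respectively. So every account satisfies $\lambda g_t\ge-1/2$.

Finally, $\sum_I\ell_t(x_t)\le\sum_I\langle P_t,\ell_t\rangle+2\sqrt{mL}$. This is Lemma 1(i) when $L\ge m$ and is trivial otherwise. It therefore suffices to bound the regret of $P_t$.

### Step 1: The base learners

For the scout, we claim that for every $j\in\{0,\dots,n\}$,

$$\sum_I\alpha_t^j\langle p_t-\pi_t^j,\ell_t\rangle\le2C_I+16\sqrt{nmL}.\tag{5}$$

By the choice of $p_t$, the quantities $\lambda W_tg_t$ sum to zero over the scout's accounts. Their total wealth is thus at most $1$. Each payoff has second moment at most $3+3n\le6n$. Lemma 1(ii) bounds the left side of (5) by $2C_I+12\lambda nL+2m/\lambda$.

Let $\lambda^*=\sqrt{m/(nL)}$. If $\lambda^*\le1/(16n)$, take $\lambda\in\Lambda\cap(\lambda^*/2,\lambda^*]$. Otherwise $L\le16\sqrt{nmL}$, and (5) is trivial.

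For the fallback, we claim that for every arm $i$,

$$\sum_I\big(\langle q_t,\ell_t\rangle-\ell_t(i)\big)\le5\eta\sum_I\sigma_t+3m\sqrt{nT}.\tag{6}$$

Let $Y_t=\langle q_t,\hat\ell_t-\nu\hat\ell_t^2/2\rangle$, which lies in $[0,\langle q_t,\hat\ell_t\rangle]$. We have $\ln\langle q_t,e^{-\nu\hat\ell_t}\rangle\le-\nu Y_t$ and $q_t(i)\ge1/(nT)$. Telescoping $\ln q_t(i)$ gives
$$\nu\sum_I\big(Y_t-\hat\ell_t(i)\big)\le\ln(nT)+2\le m.$$

Next, $q_t(k)/P_t(k)\le2\sigma_t$ for all arms $k$, and $\nu n=\eta$. Hence
$$\mathbb E_tY_t\ge\langle q_t,\ell_t\rangle-\frac{3\nu}2\sum_k\frac{q_t(k)}{P_t(k)}\ge\langle q_t,\ell_t\rangle-3\eta\sigma_t,\qquad \mathbb E_tY_t^2\le\sum_k\frac{q_t(k)^2}{P_t(k)}\le2\sigma_t.$$
Lemma 1(i), applied to $-Y_t$ with parameter $\eta$, gives $\sum_I\mathbb E_tY_t\le\sum_IY_t+2\eta\sum_I\sigma_t+m/\eta$.

Lastly, $u/(1+u)\le\ln(1+u)$ implies $e^{\nu\hat\ell_t(i)}\le1+\nu\ell_t(i)\mathbf 1\{x_t=i\}/P_t(i)$. Thus $\mathbb E_te^{\nu\hat\ell_t(i)}\le e^{\nu\ell_t(i)}$, and Markov's inequality gives $\sum_I\hat\ell_t(i)\le\sum_I\ell_t(i)+m/\nu$. Adding these bounds proves (6).

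### Step 2: The total wealth is at most 1

Suppose the floor equals $\gamma$ on an interval $J$ and is then halved. Let $X_t=-\omega_t\gamma_t\hat r_t$. By (2), $X_t\le1$ and
$$\mathbb E_tX_t^2\le\omega_t\gamma_t^2\Big(\frac1{w_t}+\frac1{1-w_t}\Big)\le\omega_t\sigma_t.$$
Apply Lemma 1(i) with parameter $\eta$, and then (5) with $j=0$. The floor's debt on $J$ is at most
$$-\gamma\sum_J\omega_tr_t+\eta T+\frac m\eta\ \le\ 2\gamma C+8\sqrt{nmT}+R+mR\ \le\ 2\gamma C+10mR.$$
This debt exceeds $12mR$, so $\gamma C>mR$. Consequently, for all $t$,

$$1/\gamma_t\le2\max\{1,\ C/(mR)\}\le T.\tag{7}$$

The floor therefore takes at most $m$ values. Its debt grows by at most $1$ per round, so its total on any prefix of the game is at most $m(12mR+1)\le13m^2R$.

The debt of a credit account grows by at most $4$ per round. On any prefix of a period it is therefore at most $m/\lambda+4\le2m/\lambda$. The account has at most $R\lambda+1\le2R\lambda$ periods. So all credit debts together are at most $4m^2R$ on any prefix of the game.

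Now sum line 5 over the house, cash and credit accounts. Apart from deposits, their total wealth changes in round $t$ by
$$\beta V_t\Big[-\gamma_t\hat r_t-\eta S_t+\sum_{\text{credit}}s_t(\tilde z_t-\hat z_t-20\lambda)\Big].$$
When $V_t\le1$, this is $\beta$ times the debt recorded in that round. By induction on $t$, the total wealth never exceeds $1/2+17\beta m^2R<1$.

### Step 3: The three bounds

*Part (a).* Lemma 1(ii) for the house, with (4) and $\beta\le\eta/400$, gives
$$-\sum_Iw_tr_t\le\eta\sum_I\sigma_t-6\eta\sum_IS_t+80m^3R.$$
Add (6) and use (1). The terms in $S_t$ cancel, leaving $6\eta L+3m\sqrt{nT}+80m^3R=O(m^3R)$.

For the other two parts, (1) and (5) reduce the task to bounding $\sum_Iz_t$. Note that $\eta L\le\sqrt{nL}$.

*Part (b).* Let $\gamma$ be the floor in the last round of $I$. A cash account with $\lambda\le\gamma/16$ is active throughout $I$. By (2) and (3), its payoff has mean at least $z_t-8\eta$ and second moment at most $2/\gamma+98\le51/\gamma$. Hence
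$$\sum_Iz_t\le8\eta L+102\lambda L/\gamma+2m/\lambda.$$

Let $\lambda^*=\sqrt{m\gamma/L}\ge1/T$. If $\lambda^*\le\gamma/16$, take $\lambda\in\Lambda\cap(\lambda^*/2,\lambda^*]$. Otherwise use $\sum_Iz_t\le L\le16\sqrt{mL/\gamma}$. In both cases the sum is $O(\sqrt{nL}+\sqrt{mL/\gamma})$, and (7) gives $m/\gamma\le2m+2C/R$.

*Part (c).* Fix a credit account and let $X_t=\mathbf 1\{c_t=0\}\,\omega_ts_t(\tilde z_t-\hat z_t)$. Then $X_t\le4\le1/\lambda$ and $\mathbb E_tX_t=0$. Also,
$$\mathbb E_tX_t^2\le2\omega_t^2s_t^2\Big(\frac9{\sigma_t^2}+\frac1{\gamma_t+S_t}\Big)\le20\omega_ts_t.$$
By Lemma 1(i), the account's debt on every truthful interval is at most $m/\lambda$. If $a_t\ge T/(R\lambda)$, its current period has been truthful so far, so it is active in round $t$.

Let $J$ be a truthful interval on which $a_t\ge a$. Let $\lambda$ be the smallest power of two that is at least
$$\lambda^*=\max\big\{T/(Ra),\ \eta,\ \sqrt{m/|J|}\big\}.$$
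If $\lambda\le1/32$, this credit account exists and is active throughout $J$. Its payoff has mean at least $z_t-8\eta-20\lambda$ and magnitude at most $11$. Hence
$$\sum_Jz_t\le(8\eta+262\lambda)|J|+2m/\lambda=O(\lambda^*|J|).$$
If $\lambda>1/32$, the bound $O(\lambda^*|J|)$ is trivial. In either case, $\sum_Jz_t=O\big(\sqrt{nm|J|}+|J|T/(Ra)\big)$.

Apply this to the nonempty pieces $J_k=\{t\in I:2^k\le a_t<2^{k+1}\}$, with $a=2^k$. All pieces except the first and last have length $2^k$, so $\sum_k\sqrt{|J_k|}=O(\sqrt L)$. Also $|J_k|/2^k\le2\sum_{J_k}1/a_t$. Summing over $k$ proves (c). ∎

## B Proof of Theorem 3

### Step 1: The truthful term

This is the standard argument of Auer et al. (2002), with two observations per round. Let $I=[D-L+1,D]$, let all answers be exact, and let all losses outside $I$ be zero. Put $\varepsilon=\frac18\min\{1,\sqrt{n/L}\}$. Inside $I$, the losses are independent fair bits, except that one uniformly chosen arm has mean $1/2-\varepsilon$.

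Compare this with the game in which all bits are fair. The learner sees at most $2L$ bits, so the KL divergence, averaged over the special arm, is at most $4\varepsilon^2\cdot2L/n\le1/8$. By Pinsker's and Jensen's inequalities, the special arm is played in an expected fraction at most $1/n+1/4\le3/4$ of $I$. Some realization of the losses therefore has

$$\mathbb E\,\mathrm{Reg}(I)\ge\varepsilon L/4=\min\{L,\sqrt{nL}\}/32.\tag{8}$$

### Step 2: False alarms

Put
$$\Delta=\frac1{256}\min\Big\{1,\ \sqrt{\frac C{RL}},\ \frac T{RD}\Big\}.$$
It remains to force regret $\Omega(\Delta L)$. If $\Delta^2L<1/32$, this follows from (8), so assume otherwise. Then $128\Delta R\ge1$, and $N=\lceil128\Delta R\rceil$ satisfies $N\le256\Delta R\le T/D$.

Take $N$ consecutive blocks of length $D$, and call the last $L$ rounds of each block an *alarm*. Outside alarms, all losses are zero and all answers are exact. During alarms, arm $1$ has loss $1/2$ and arms $3,\dots,n$ have loss $1$. Answers about these arms are exact.

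For arm $2$, draw independent uniform variables $U_t\in[0,1]$ and put $b_t^\pm=\mathbf 1\{U_t\le1/2\pm\Delta\}$.

- In a *true* alarm, $\ell_t(2)=b_t^-$ and the answers are exact.
- In a *false* alarm, $\ell_t(2)=b_t^+$. A query to arm $2$ returns $b_t^+$ if arm $2$ is played, and $b_t^-$ otherwise. We set $c_t=1$ exactly when $b_t^+\ne b_t^-$, which has probability $2\Delta$.

Let $\mathbb P_0$ be the game in which all alarms are false, and let $M_k$ count the plays of arm $2$ in alarm $k$. Every realization of $(U_t)$ is a fixed instance, so comparison with arm $1$ gives $\Delta\sum_k\mathbb E_0M_k\le R$. Thus some $k$ satisfies
$$\mathbb E_0M_k\le\frac R{\Delta N}\le\frac1{128\Delta^2}\le\frac L4.$$

### Step 3: One true alarm

Let $I$ be alarm $k$. Let $\mathbb P_1$ be the game in which the earlier alarms are false and all the others are true. Block $k$ is then truthful.

Up to the end of $I$, the conditional law of a round's observations differs between the two games only when arm $2$ is played in $I$. Each such round contributes KL divergence
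$$2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2.$$
The divergence between the two transcripts is therefore at most $16\Delta^2\,\mathbb E_0M_k\le1/8$. Pinsker's inequality gives $\mathbb E_1M_k\le L/4+L/4=L/2$.

Under $\mathbb P_1$, the expected number of lies is at most $2\Delta NL\le512\Delta^2RL\le C/128$. The event $E$ that there are at most $C$ lies thus has probability at least $127/128$, and it is determined before $I$ begins. Comparison with arm $2$ gives
$$\mathbb E_1[\mathrm{Reg}(I)\mathbf 1_E]\ge\Delta\,\mathbb E_1[(L-M_k)\mathbf 1_E]\ge\Delta L\Big(\frac12-\frac1{128}\Big).$$
Some realization of $(U_t)$ in $E$ is the required instance. ∎

## C Proof of Theorem 4

**Part (i).** We follow Appendix A. Step 1 and the analysis of the floor are unchanged.

The indicator $Q_t$ has mean $1/3$, and it is independent of the candidates and of which candidate is played. Hence
$$\mathbb E_t\check z_t=(1-w_t)\langle q_t-p_t,f_t\rangle+(1-w_t)\langle q_t-p_t,\ell_t-f_t\rangle=z_t.$$
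Moreover,
$$|\check z_t-\tilde z_t|\le3|\xi_t|,\qquad \mathbb E_t(\check z_t-\tilde z_t)^2\le\frac{3c_t^2}{\gamma_t+S_t}.$$

*Payoffs.* The house payoff has the same mean as before. It is at least $-\sigma_t-3-3\sigma_t\ge-14/\eta$, and its second moment is at most $4(36+\sigma_t+9+3S_t)\le200\sigma_t$. So (4) still holds. Cash payoffs are at least $-10-3/\gamma_t$ and credit payoffs are at least $-14$, so $\lambda g_t\ge-1/2$ still holds.

*Wealth.* In the wealth identity of Step 2, the difference $\tilde z_t-\hat z_t$ becomes $\max\{\check z_t,-6\}-\check z_t$. This vanishes unless the first candidate is played and a mismatch is observed. In that case it is at most $3/(\gamma_t+S_t)$, and all credit accounts are then suspended. They therefore contribute a total debt of at most $3$ per period, and at most $3(R+1)\le4m^2R$ in all. The total wealth again stays below $1$, and the bound $O(m^3R)$ follows as before.

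*Cash accounts.* Let $\gamma$ be the floor at the end of $I$, and let $\lambda\le\gamma/16$. The payoff now has second moment at most $3(9+3c_t^2/\gamma+49)\le174+9c_t/\gamma$. Lemma 1(ii) gives
$$\sum_Iz_t\le8\eta L+348\lambda L+18\lambda C_I/\gamma+2m/\lambda.$$
We may assume $L\ge m$, since otherwise the claim is trivial. Take the largest $\lambda\in\Lambda$ that is at most $\min\{\gamma/16,\sqrt{m/L}\}$. By (7), the right side is $O(\sqrt{nmL}+C_I+C/R)$.

*Credit accounts.* On a truthful interval that starts with $a_t\ge T/R$, all credit accounts are active and $\check z_t=\tilde z_t$. The calculation for $J$ in part (c) applies with $\lambda^*=\max\{\eta,\sqrt{m/L}\}$, and gives $O(\sqrt{nmL})$.

**Part (ii).** The instance behind (8) is committed, so (8) still holds. Let $N=\lceil8R\rceil\le9R$ and $L'=\min\{L,\lfloor C/N\rfloor\}$. If $L'=0$, then $C/R<9$ and (8) suffices.

Otherwise use the construction of Appendix B with $N$ blocks of length $D$ and alarms of length $L'$, changing only arm $2$. During alarms the oracle always reports loss $0$ for this arm. Its real loss is $1$ in a false alarm and $0$ in a true one. This oracle is committed and tells at most $NL'\le C$ lies.

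When all alarms are false, each play of arm $2$ in an alarm costs $1/2$ against arm $1$. So some alarm $k$ has $\mathbb E_0M_k\le2R/N\le1/4$. Make that alarm true. The learner's observations are unchanged until it plays arm $2$ in alarm $k$, so with probability at least $3/4$ it never does.

Let $I$ be the last $L$ rounds of block $k$. Arm $2$ has loss $0$ throughout $I$, so $\mathbb E\,\mathrm{Reg}(I)\ge3L'/8=\Omega(\min\{L,C/R\})$. Together with (8), this proves the claim. ∎
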